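\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}\;}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\Add}{\textsc{Add}}
\newcommand{\Del}{\textsc{Del}}
\newcommand{\Swap}{\textsc{Swap}}
\newcommand{\SwapP}{\textsc{SwapToP}}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\cost}{cost}

\title{\textbf{When Does Priced Bribery Get Harder?\\ Dichotomies for All Hereditary Axis Domains of Approval Ballots}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bribery in multiwinner approval elections can become harder when the ballots must keep a prescribed structure. We determine exactly when this happens, for individually priced actions, a given axis of candidates, and a committee size that is part of the input. We consider every domain of ballots that is defined by the axis and is preserved when candidates withdraw. For each such domain we prove that bribery by adding approvals, by deleting them, by swapping them to the preferred candidate, and by swapping them freely is either in $\p$ or $\np$-complete. In each case a finite test tells the two possibilities apart. For example, deleting approvals is $\np$-complete in every such domain that contains all prefixes and suffixes of the axis, except for the unrestricted one. The dichotomies extend to destructive bribery.
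\end{abstract}

\section{Introduction}

Under the multiwinner approval rule, the $k$ most approved candidates form the committee. In the bribery model of Faliszewski, Skowron, and Talmon~\cite{FST}, we pay for adding, deleting, or swapping single approvals, and we look for the cheapest way of getting a given candidate elected. The resulting cost measures how close this candidate came to winning.

Kusek et al.~\cite{KBFKK} studied this problem for elections that must be structured both before and after the bribery. Under the \emph{candidate interval} (CI) property, each ballot is an interval of a given axis of candidates. With individual prices, they found that this restriction makes deleting approvals $\np$-complete, although the unrestricted problem is in $\p$. Yet the same restriction leaves adding approvals easy, and it turns swapping approvals to the preferred candidate from hard to easy.

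Which features of a domain are responsible for this? Results about particular domains say little about the other ones. A smaller domain has fewer inputs, but it also has fewer legal actions, so neither algorithms nor hardness proofs transfer along inclusions.

We answer the question for all \emph{axis domains}. Reading a ballot along the axis gives a binary word. An axis domain is a set of such words that is closed under deleting letters; that is, a legal ballot stays legal when a candidate withdraws. Equivalently, it is given by forbidden subsequences. For CI, the only forbidden one is $101$.

\begin{example}
A laboratory takes reservations for its equipment and wants to know how easily a given hour could become one of the $k$ busiest ones. The hours are the candidates, the reservations are the ballots, and the house rules define the domain. One session per user gives CI. If a session may run past midnight, we get intervals on a circle. The rules may also allow two sessions, cap the number of hours, or combine such conditions. All of these are axis domains, and we will see that they behave quite differently.
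\end{example}

\myparagraph{Our Contribution.}
We classify the four priced bribery problems on every axis domain. Throughout, the axis is given and cannot be changed, and the committee size is part of the input. For each domain other than the unrestricted one we show the following (see Table~\ref{tab} for examples).
\begin{enumerate}
\item Adding approvals is $\np$-complete if the minimal ways of making a voter approve the preferred candidate show one of three obstructions. Otherwise it is in $\p$ (Theorem~\ref{thm:add}).
\item Deleting approvals is in $\p$ for three narrow families of domains and is $\np$-complete for all the others (Theorem~\ref{thm:del}). In particular, it is hard whenever the domain contains all prefixes and suffixes of the axis.
\item Swapping approvals to the preferred candidate is $\np$-complete if some voter can choose between two approvals that are far from each other, from this candidate, and from the ends of the axis. Otherwise it is in $\p$ (Theorem~\ref{thm:swapp}).
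\item Swapping freely is $\np$-complete if the domain contains all ballots with a single approval or all ballots with a single disapproval. Otherwise it is in $\p$ (Theorem~\ref{thm:swap}).
\end{enumerate}
We obtain corresponding dichotomies for destructive bribery. They show, in particular, that destructive priced deletion is $\np$-complete for CI, a case not settled in~\cite{KBFKK}. Our algorithms cover unit prices too, but our hardness proofs need (polynomially bounded) individual prices.

\begin{table}[t]
\centering\small
\begin{tabular}{llcccc}
\toprule
Domain & Forbidden & \Add & \Del & \SwapP & \Swap\\
\midrule
unrestricted~\cite{FST} & none & $\p$ & $\p$ & $\np$-com. & $\np$-com.\\
intervals (CI)~\cite{KBFKK} & $101$ & $\p$ & $\np$-com. & $\p$ & $\np$-com.\\
\midrule
prefixes & $01$ & $\p$ & $\p$ & $\p$ & $\p$\\
prefixes and suffixes & $010,\ 101$ & $\p$ & $\np$-com. & $\p$ & $\p$\\
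intervals on a circle & $0101,\ 1010$ & $\np$-com. & $\np$-com. & $\np$-com. & $\np$-com.\\
at most $t$ intervals & $(10)^t1$ & $\np$-com. & $\np$-com. & $\np$-com. & $\np$-com.\\
at most $t$ approvals & $1^{t+1}$ & $\p$ & $\p$ & $\np$-com. & $\np$-com.\\
at most $t$ disapprovals & $0^{t+1}$ & $\p$ & $\np$-com. & $\np$-com. & $\np$-com.\\
intervals of length at most $t$ & $101,\ 1^{t+1}$ & $\p$ & $\p$ & $\p$ & $\np$-com.\\
\bottomrule
\end{tabular}
\caption{Constructive priced bribery in some axis domains, for fixed $t\ge2$. The first two rows were known. The others follow from Theorems~\ref{thm:add}--\ref{thm:swap}.}
\label{tab}
\end{table}

\myparagraph{The Source of Complexity Reversals.}
Roughly speaking, bribery is hard when the decision about one voter links two distant places on the axis. Many such voters can then act as the edges of a graph. If there are no such links, then we would like to sweep the axis by dynamic programming. The main difficulty is that two places can be linked indirectly, through candidates near the ends of the axis or near the preferred candidate. We show that these candidates can be given surcharges that determine how all but a constant number of voters treat them. Every link that survives the surcharges leads to hardness.

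\myparagraph{Related Work.}
The complexity of bribery was first studied by Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{FHH}. For bribery in structured ordinal elections, see~\cite{BBHH,EFGR}; Menon and Larson~\cite{ML} found complexity reversals for weighted top-truncated votes. The CI domain and the domain of prefixes and suffixes come from Elkind and Lackner~\cite{EL}, and circular axes were studied by Peters and Lackner~\cite{PL}. Classic dichotomies in voting, such as~\cite{HH}, vary the rule. Ours fix the rule and vary the domain.

Our reductions build on the way in which Kusek et al.~\cite{KBFKK} count the candidates that represent an exact cover. One case of Lemma~\ref{lem:selector} is close to weighted partial interval multicover, which is known to be hard; see Alimi et al.~\cite{AMPR} and the references therein. Lemma~\ref{lem:mult} is an exchange argument in the spirit of the proximity theorems of integer programming~\cite{CGST,EW}.

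\section{Preliminaries}

\myparagraph{Elections.}
The candidates are $1,\dots,m$, in the order of the axis. A ballot is a word $w\in\{0,1\}^m$, where $w_c=1$ means that $c$ is approved. We compare ballots coordinatewise and write $\mathbf e_c$ for the $c$-th unit vector. A \emph{run} is a maximal interval of equal letters. A candidate \emph{beats} the preferred candidate $p$ if he or she has more approvals. Thus $p$ belongs to some winning committee of size $k$ exactly if at most $k-1$ candidates beat $p$.

\myparagraph{Axis Domains.}
A \emph{domain} is a nonempty set $L\subseteq\{0,1\}^*$ closed under taking subsequences. It is \emph{proper} if $L\ne\{0,1\}^*$. The unrestricted domain is classified in~\cite{FST}, so from now on $L$ is a fixed proper domain. By Higman's lemma~\cite{Hig}, every set of binary words has finitely many subsequence-minimal members. We fix $T\ge2$ that bounds the lengths of the minimal words outside $L$, and we put
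\[
Q=2T^2,\qquad R=Q+T.
\]

\begin{lemma}\label{lem:pump}
\begin{enumerate}
\item[(a)] If $xa^Ty\in L$ for a letter $a$, then $xa^jy\in L$ for all $j\ge0$.
\item[(b)] Each word in $L$ has fewer than $2T$ runs. Hence $L$ has polynomially many ballots of length $m$.
\item[(c)] If a ballot from $L$ has at least $Q$ zeros in an interval $Z$, then it stays in $L$ when we set all of $Z$ to zero.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A minimal forbidden subsequence of $xa^jy$ would use at most $T$ letters of $a^j$, so it would occur in $xa^Ty$. (b) A word with $2T$ runs has every word of length at most $T$ as a subsequence. (c) By (b), there are $T$ consecutive zeros in $Z$. Delete the rest of $Z$ and apply (a).
\end{proof}

We refer to part (a) as \emph{pumping}. We say that $L$ \emph{has outliers} if it contains $0^T10^T$ or $1^T01^T$. It is \emph{rich} if it has outliers or contains both $0^T1^T$ and $1^T0^T$. Otherwise it is \emph{one-sided}.

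\myparagraph{Bribery Problems.}
We are given an election with ballots from $L$, a committee size $k$, a candidate $p$, a budget $B$, and a nonnegative integer price for each action in each vote. We ask if actions of total price at most $B$ can put $p$ into some winning committee so that all the final ballots are in $L$. In $\Add(L)$ an action adds one approval, in $\Del(L)$ it deletes one, in $\Swap(L)$ it moves one within a vote, and in $\SwapP(L)$ it moves one to $p$. All four problems are in $\np$. We \emph{freeze} an action by giving it price $B+1$. A ballot is \emph{feasible} for a voter if it is in $L$ and can be reached without frozen actions.

\myparagraph{Advantages and Demands.}
The \emph{advantage} of a ballot $x$ is the vector with entries $\adv(x)_c=x_p-x_c$. If $L$ is rich, then it contains all ballots with one approval, or all ballots with one disapproval, or all prefixes and suffixes. In each case, voters with all actions frozen can raise the score of any one candidate by one relative to all the others.

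In reductions for rich domains we may therefore give each $c\ne p$ a polynomially bounded \emph{demand}. Candidate $c$ is \emph{satisfied}, i.e., does not beat $p$, exactly if the total advantage of the remaining voters at $c$ reaches this demand. Candidates whose demands we do not specify are always satisfied.

\myparagraph{Computational Problems.}
In \textsc{RX3C} we are given $3n$ elements and $3n$ sets of size three, with each element in exactly three sets. We ask if some $n$ of the sets cover all the elements. This problem is $\np$-complete~\cite{Gon}. An \emph{incidence} is a pair $(i,j)$ such that element $i$ belongs to set $j$. There are $9n$ incidences.

\section{Common Tools}

\subsection{Algorithms}

A vector $e\in\mathbb Z^m$ has \emph{jump} $e_{c+1}-e_c$ at position $c$. An \emph{agent} is a list of \emph{effects} $e\in\{-1,0,1\}^m$, each with an integer cost. Usually an agent is a voter and the effects are the possible changes of his or her ballot. An agent is \emph{$D$-local} if there is a $q$ such that all nonzero jumps of all its effects are within distance $D$ of $\{1,p,m,q,m-q\}$.

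\begin{lemma}\label{lem:sweep}
Fix $D$. Given initial scores and $D$-local agents, we can find in polynomial time a cheapest choice of one effect per agent after which at most $k-1$ candidates beat $p$.
\end{lemma}
\begin{proof}
We may assume that each agent has $q\le m/2$. Guess the total effect at $1$, $p$, and $m$, and the total jump at each position within distance $D$ of them. Process the agents in the order of increasing $q$. Once all agents with a given $q$ are processed, the total jump at each position up to $q-D$ or from $m-q+D$ on is either final or guessed. This settles the scores of a prefix and a suffix of the axis.

We use dynamic programming. A state records the running totals of the guessed quantities, the running total jumps within distance $D$ of $q$ and $m-q$, the total effects at the two innermost settled candidates, and the number of settled candidates who beat $p$. These are $O(D)$ polynomially bounded integers. At the end we settle the remaining $O(D)$ candidates and check the guesses.
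\end{proof}

The next lemma replaces a constant number of global constraints with surcharges.

\begin{lemma}\label{lem:mult}
For each fixed $d$ there is a constant $K$ with the following property. Let each voter have an explicit list of ballots, each with a cost and a \emph{signature} $\sigma\in\{-1,0,1\}^d$. We can compute in polynomial time a set $\Lambda\subseteq\mathbb Q_{\ge0}^d$ for which the following holds.

Suppose that each voter $v$ has a chosen ballot $x_v$ and a set of other listed ballots, called \emph{alternatives}. Suppose that whenever one or more voters switch to alternatives without raising any coordinate of the total signature, the total cost strictly increases. Then there is a $\lambda\in\Lambda$ such that, for all but at most $K$ voters, $x_v$ has strictly lower \emph{shifted cost} $\cost+\lambda\cdot\sigma$ than each alternative.
\end{lemma}
\begin{proof}
The \emph{type} of a switch is the change of signature that it causes. There is a constant number of types. For each set $\Gamma$ of types, the cone
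\[
\Big\{z\in\mathbb R_{\ge0}^\Gamma : \sum_{g\in\Gamma}z_g\,g\le0\Big\}
\]
has finitely many nonzero integer generators. Let $K_0$ bound the coordinate sums of all these generators.

For each type, mark the $K_0$ voters with the cheapest switches of this type (or all voters with such a switch, if there are fewer). This marks a constant number of voters. Let $\Gamma$ be the set of types available to unmarked voters, and let $\gamma_g$ be the least change of cost of a switch of type $g$ by an unmarked voter.

Take a generator $z$ for $\Gamma$. For each $g\in\Gamma$, some $K_0$ voters have a switch of type $g$ that changes the cost by at most $\gamma_g$. So we can greedily pick $z_g$ such switches for every $g$, all by distinct voters. The assumption gives $\sum_g z_g\gamma_g>0$. This inequality then holds for every nonzero $z$ in the cone. By linear programming duality, there is a $\lambda\ge0$ with $\gamma_g+\lambda\cdot g>0$ for all $g\in\Gamma$. Any such $\lambda$ works for all unmarked voters.

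Each $\gamma_g$ is a difference of two listed costs. We get $\Lambda$ by solving this system for each of the polynomially many choices of $\Gamma$ and $\gamma$.
\end{proof}

When we apply this lemma to $\Add(L)$ or $\Del(L)$, we first break ties. If there are $h$ possible actions, we multiply all prices by $2^h$ and add $2^0,\dots,2^{h-1}$ to them, respectively. Now all prices are positive, and the cheapest bribery that elects $p$ (if any) is unique and is also optimal for the original prices. We then guess $\lambda$, the at most $K$ \emph{exceptional} voters, and their final ballots. By Lemma~\ref{lem:pump}(b), there are polynomially many guesses.

\subsection{Reductions}

The simplest link between two places is a voter who can help $p$ at either one of them, but not at both.

\begin{lemma}\label{lem:contest}
Let $L$ be rich and let $\gamma\in\{0,1\}$. Suppose that for each $N$ we can construct, in time polynomial in $N$, an axis with distinct \emph{probes} $s_1,\dots,s_N,t_1,\dots,t_N\ne p$ and, for each pair $(i,j)$, a priced voter and a \emph{baseline} vector $b$ such that, on the probes:
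\begin{enumerate}
\item the voter can achieve each of the advantages $b+\mathbf e_{s_i}$ and $b+\mathbf e_{t_j}$ at cost $\gamma$;
\item each feasible ballot either has advantage at most $b$, or has advantage at most $b+\mathbf e_c$ for a probe $c$ and costs at least $\gamma$, with equality only if $c\in\{s_i,t_j\}$.
\end{enumerate}
Then the bribery problem is $\np$-hard.
\end{lemma}
\begin{proof}
Given an \textsc{RX3C} instance, take $N=3n$ and one voter per incidence. Each $s_i$ demands two units above the sum of the baselines, and each $t_j$ demands three. Let $k=2n+1$ and $B=9n\gamma$. Given an exact cover, the voters of its sets give their units to the $t_j$'s, and all others give them to the $s_i$'s. This satisfies $4n$ probes, as needed.

Conversely, satisfying $4n$ probes takes at least $2\cdot3n+3\cdot n=9n$ units, and each voter provides at most one. So all the $s_i$'s and exactly $n$ of the $t_j$'s are satisfied, and every voter provides a unit. By the budget, voter $(i,j)$ gives it to $s_i$ or $t_j$. Hence each element has exactly one voter who serves a set, and the $n$ satisfied sets form an exact cover.
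\end{proof}

In general, a decision may affect whole intervals of candidates. A \emph{row} is an interval of the axis in which $N+1$ \emph{blocks} of $M$ candidates alternate with $N$ \emph{slots}. Each slot is an interval with one \emph{designated} candidate. The \emph{probes} of a row are its block candidates and its designated candidates.

\begin{definition}
A \emph{selector} is a construction that, given $N$ and $M\ge T$, produces the following in time polynomial in $N+M$. It gives an axis with two disjoint rows that avoid $p$, and a possibly empty family of \emph{guards}, each a set of $M$ non-probe candidates. For each pair $(i,j)$ of slots, one from each row, it gives a voter with two feasible ballots $x^0$ and $x^1$. We require that:
\begin{enumerate}
\item[(S1)] On the probes of the first row, $\delta=\adv(x^1)-\adv(x^0)$ equals $\alpha$ before slot $i$, $\tau$ in slot $i$, and $\beta$ after it. On the second row it equals $\alpha',\tau',\beta'$, relative to slot $j$. These six numbers are constants, and neither $\alpha=\tau=\beta$ nor $\alpha'=\tau'=\beta'$ holds.
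\item[(S2)] At each guard candidate, both $x^0$ and $x^1$ attain the voter's highest feasible advantage. We call a ballot \emph{lazy} if in some guard it attains this advantage at fewer than $T$ candidates.
\item[(S3)] Let $\Omega$ be a positive integer and let $\kappa$ be an integer that is zero or has the sign of one of the six numbers. Then we can compute prices with $\cost(x^1)-\cost(x^0)=\kappa$ under which each feasible non-lazy ballot either costs at least $\Omega$ more than both $x^0$ and $x^1$, or is \emph{dominated} by one of them (i.e., costs no less and has no higher advantage at any probe).
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:selector}
If $L$ is rich and a bribery problem for $L$ has a selector, then this problem is $\np$-hard.
\end{lemma}
\begin{proof}
Given an \textsc{RX3C} instance, let $N=6n$ and $M=2n+T$. We form one voter for each \emph{arc} $(i,j)$ from a list given below. An arc is \emph{selected} if its voter casts $x^1$. The \emph{gain} of a probe is its total advantage minus the one it has when all voters cast $x^0$. We will always have $k-1\le2n$.

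Each guard candidate demands the highest possible total advantage. Some blocks are \emph{pinned} to target values: All their candidates demand a gain of at least the target. For each arc, $\kappa$ is the sum of its values of $\delta$ over the pinned blocks (one value per block). The budget is the total cost of the ballots $x^0$ plus $B'$, the sum of the targets. We take $\Omega>|B'|+\sum|\kappa|$, with the sum over all arcs.

Consider a successful bribery. At least $T$ candidates of each guard are satisfied, so no ballot is lazy. Then no voter can afford the extra $\Omega$, so by domination we may assume that every voter casts $x^0$ or $x^1$. Each pinned block has a satisfied candidate, so its gain is at least its target. The gains of the pinned blocks add up to the total $\kappa$ of the selected arcs, which is at most $B'$. Hence \emph{each pinned block gains exactly its target}.

\smallskip\noindent\emph{Case 1: $\alpha\ne\beta$} (the case $\alpha'\ne\beta'$ is symmetric). For each incidence $(i,j)$ we use the \emph{main} arc $(i,2j-1)$, and for each set $j$ we use three \emph{spare} arcs $(3n+1,2j)$. An exact cover is to select the main arcs of its sets and the spare arcs of the other sets. We pin all blocks of the first row to the gains that this gives; they do not depend on the cover. The gains of two consecutive blocks differ by $\beta-\alpha$ times the number of selected arcs at the slot between them. So a successful bribery selects exactly one main arc per element, and $9n$ arcs in total.

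Let $y_j$ be the number of selected main arcs of set $j$. We choose a \emph{test} probe for this set. If $\alpha'=\beta'$, it is the designated candidate of slot $2j-1$, who gains $9n\alpha'+(\tau'-\alpha')y_j$. Otherwise, we pin the block before slot $2j-1$ to its gain under three selected arcs per set. The test is then a candidate from the block after this slot, who gains this target plus $(\beta'-\alpha')y_j$.

Either way, the test gains a known number plus $\varepsilon y_j$, for a constant $\varepsilon\ne0$. If $\varepsilon>0$, we let it demand $y_j=3$ and we set $k-1=2n$. If $\varepsilon<0$, we let it demand $y_j=0$ and we set $k-1=n$. Since $\sum_j y_j=3n$, enough tests are satisfied exactly if the selected main arcs belong to $n$ sets. These sets then form an exact cover.

\smallskip\noindent\emph{Case 2: $\alpha=\beta$ and $\alpha'=\beta'$.} Exchanging the names of $x^0$ and $x^1$ if needed, we assume that $\tau'>\alpha'$. The arcs are the incidences. Suppose that $Y$ arcs are selected, $z_i$ of them at element $i$ and $y_j$ of them at set $j$. The corresponding designated candidates gain
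\[
\alpha Y+(\tau-\alpha)z_i\qquad\text{and}\qquad \alpha'Y+(\tau'-\alpha')y_j .
\]
They demand the values for $Y=3n$, $z_i=1$, and $y_j=3$. We set $k-1=2n$.

If $\alpha$ or $\alpha'$ is nonzero, we pin one block of that row so as to force $Y=3n$. If $\alpha=\alpha'=0$ and $\tau>0$, we instead use $\kappa=1$ and $B'=3n$, which forces $Y\le3n$. In both situations at most $n$ sets can be satisfied. So a successful bribery selects exactly the arcs of $n$ sets and satisfies all the elements. The latter means that all $z_i\ge1$ or that all $z_i\le1$, and either condition gives an exact cover.

If $\alpha=\alpha'=0$ and $\tau<0$, we pin nothing. Let a selected arc give a unit to its set and an unselected one to its element. Sets demand three units and elements demand two, so the count from Lemma~\ref{lem:contest} applies. In all three situations, selecting the arcs of an exact cover is a successful bribery.
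\end{proof}

\section{Adding Approvals}

Let $w\in L$ be a ballot with $w_p=0$. An \emph{extension} of $w$ is a ballot $u\in L$ with $u\ge w$ and $u_p=1$. It suffices to consider briberies where each voter is either left alone or moved to a minimal extension. The complexity depends on where the minimal extensions add approvals.

A \emph{piece} of $w$ is a maximal interval that avoids $p$ and on which $w$ is constant. If a piece has at least $3R$ candidates, then its \emph{stretch} is what remains after removing $R$ candidates from each end. A \emph{window} is a maximal interval disjoint from all the stretches. There are at most $2T$ pieces, so a window has at most $D=6TR+1$ candidates.

A window is \emph{free} if it contains none of $1$, $p$, and $m$. A free window lies between two stretches, and $w$ has both letters in it. An extension \emph{touches} a free window if it adds an approval in this window or in one of the two adjacent stretches.

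\begin{definition}
Domain $L$ has an \emph{obstruction} if for some $w$ and $p$ one of the following holds:
\begin{enumerate}
\item[(A1)] A minimal extension adds some, but not all, candidates of a stretch.
\item[(A2)] A minimal extension touches two free windows.
\item[(A3)] Under some nonnegative prices exactly two minimal extensions are cheapest, one of them touches a free window, and the other touches a different free window.
\end{enumerate}
\end{definition}

In CI the minimal extension is unique and it touches at most one free window, so there is no obstruction. If we also allow all ballots with two approvals, then (A2) appears. On a circle, an interval can be extended to $p$ in either direction, which gives (A3).

\begin{theorem}\label{thm:add}
Let $L$ be a proper domain. If $L$ has an obstruction, then $\Add(L)$ is $\np$-complete. Otherwise it is in $\p$.
\end{theorem}

\begin{proof}
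\textbf{Case of (A1).} Let $u$ be the minimal extension and let $Z$ be the piece that contains the stretch. Ballot $u$ has fewer than $Q$ zeros in $Z$, as otherwise Lemma~\ref{lem:pump}(c) would give a smaller extension. It has a zero in the stretch, so inside $Z$ it has the subsequence $1^T01^T$. In particular, $L$ is rich.

We now let $Z$ be arbitrarily long, and we call an extension \emph{legal} if it is at most $u$ outside $Z$. Every legal extension has fewer than $Q$ zeros in $Z$. Otherwise we could set $Z$ to zero, restore its original length, and contradict the minimality of $u$. Let $r\ge1$ be the largest number such that, for some length of $Z$, some legal extension has the subsequence $(1^T0)^r1^T$ inside $Z$. By pumping, every filling of $Z$ with exactly $r$ zeros occurs in a legal extension.

In $Z$ we place $r-1$ candidates whose addition is frozen, followed by $2N$ probes. We put $R$ further candidates between each two of them and at both ends of $Z$. Outside $Z$ we freeze all additions that $u$ does not make. A feasible ballot that approves $p$ has $T$ ones in each separating gap, so it omits at most one probe. Any one probe can be omitted. Voter $(i,j)$ has price $1$ for $s_i$ and for $t_j$, and price $0$ for the remaining additions. Lemma~\ref{lem:contest} applies with $b=0$ and $\gamma=1$.

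\smallskip\noindent\textbf{Moving the windows.} From now on we assume that (A1) never holds. Then the minimal extensions are the minimal ones among the extensions that are constant on every stretch. By pumping, they stay the same when we change the stretches to any lengths of at least $R$.

Suppose that $w$ has two free windows, $W$ and $W'$. Then some two stretches with the same letter have the opposite letter between them, so $L$ is rich. By resizing the adjacent stretches, we can put $W$ into any slot of one row and $W'$ into any slot of another, while all other windows stay in place. Suppose that the difference of two ballots is constant on each stretch, but is not constant on $W$ together with its two stretches, nor on $W'$ together with its two stretches. Then a suitable choice of designated candidates gives (S1).

If $u$ touches $W$, then $u-w$ is nonconstant there in this sense, because $w$ has an approval in $W$.

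\smallskip\noindent\textbf{Case of (A2).} Let $u$ touch $W$ and $W'$. We take $x^0=w$, $x^1=u$, and no guards. Here $\delta\ge0$, so we only need to handle $\kappa\ge0$. We freeze the additions that $u$ does not make, we charge $\kappa$ for adding $p$, and we make the other additions free. The only feasible ballot that approves $p$ is $u$, and $w$ dominates all the others. This is a selector, and Lemma~\ref{lem:selector} applies.

\smallskip\noindent\textbf{Case of (A3).} We may assume that (A2) never holds either. We first show that
\begin{equation}\label{eq:forb}
1^T0^T10^T\notin L\qquad\text{and}\qquad 0^T10^T1^T\notin L .
\end{equation}
By symmetry, consider the first word. If it is in $L$, take the largest $r\ge1$ with $1^T(0^T1)^r0^T\in L$. Pump each of the runs $1^T$ and $0^T$ to length $7R$ and put $p$ in the middle of the last one. Adding $p$ and all candidates before the last approval gives an extension. Take a minimal extension below it. By the choice of $r$, it must add a stretch. This stretch lies between two free windows, which gives (A2). So~\eqref{eq:forb} holds.

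Let $x^0$ and $x^1$ be the two extensions from (A3). One touches only $W$ and the other only $W'$, so (S1) holds. We claim that there is a stretch in which neither adds anything. This is clear if $w$ has a stretch of ones. Otherwise each of the two extensions has the subsequence $0^T10^T$ around the window that it does not touch, so by~\eqref{eq:forb} it adds no stretch at all.

We lengthen such a stretch and take $M$ of its candidates outside the rows as a guard. Then (S2) holds and every ballot that does not approve $p$ is lazy. Every other feasible ballot is dominated by a minimal extension. We may assume that the prices from (A3) are integers and that the whole price of each stretch is put on one of its candidates. Multiply them by $\Omega+|\kappa|$. As $x^0$ and $x^1$ are incomparable, we can raise the cost of either one alone by $|\kappa|$. This gives (S3), and Lemma~\ref{lem:selector} applies.

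\smallskip\noindent\textbf{The algorithm.} Assume that there is no obstruction. For a voter $v$ with ballot $w$ and $w_p=0$, let $A_v$ consist of the non-free windows and the stretches adjacent to no free window. An extension touches no free window exactly if it adds nothing outside $A_v$. We call such an extension \emph{silent}.

For a minimal extension $u$, take the vector that equals $u-w$ on $A_v$ and zero elsewhere. Its restriction to the candidates within distance $D$ of $\{1,p,m\}$ is the signature of $u$. At any other candidate the vector has the same value as at the nearest of those candidates. Unchanged ballots have signature zero.

Let $(x_v)$ be the unique optimal bribery. The alternatives of a bribed voter $v$ are the other minimal extensions that are at most $x_v$ outside $A_v$. Unbribed voters have no alternatives. Switches that do not raise the total signature preserve the score of $p$ and raise no other score, so they increase the cost. Hence Lemma~\ref{lem:mult} applies.

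For each voter, the shifted cost is the cost under some positive price vector $\pi$. Call a minimal extension $u$ \emph{competitive} if under $\pi$ it is strictly cheaper than every other minimal extension that is at most $u$ outside $A_v$. Each non-exceptional voter is either unbribed or casts a competitive extension.

We claim that all the competitive extensions of a voter together touch at most one free window. Suppose that $u^1$ and $u^2$ are competitive and touch different ones. Both are cheaper than every silent minimal extension. Form $\pi^i$ from $\pi$ by greatly raising the prices of the candidates outside $A_v$ whom $u^i$ does not approve. Then $u^i$ is the unique cheapest minimal extension under $\pi^i$.

Move the prices linearly from $\pi^1$ to $\pi$ and then to $\pi^2$. The cost of $u^1$ is constant on the first leg and the cost of $u^2$ is constant on the second one. So no silent extension is ever cheapest, and this remains true if we perturb the path slightly. Three distinct binary vectors are never collinear, so the prices under which three extensions tie form finitely many subspaces of codimension two. We perturb the path to avoid them.

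Along the path, every cheapest minimal extension touches exactly one free window, and this window is different at the two ends. So at some point exactly two minimal extensions are cheapest and they touch different windows. This is (A3), which proves the claim.

A non-exceptional voter, restricted to the original ballot and the competitive extensions, is therefore a $D$-local agent. Lemma~\ref{lem:sweep} completes the algorithm.
\end{proof}

\section{Deleting Approvals}

For deleting approvals, hardness is the rule. Besides the one-sided domains, there are two families of exceptions among the proper domains.

We call $L$ \emph{compact} if it contains none of the words
\[
01^T,\qquad 1^T0,\qquad 10^T10^T,\qquad 0^T10^T1 .
\]
An example is the domain where one approves either everyone or at most one candidate.

We call $L$ \emph{bounded} if $1^T\notin L$. Removing all runs of at least $T$ zeros splits a ballot $w$ of a bounded domain into \emph{clusters}, each with at most $T^2$ candidates. A cluster is \emph{inner} if it lies between two such runs. Let $P(w)$ be the convex hull of $\{x\in L: x\le w\}$. A bounded domain is \emph{entangled} if, for some $w\in L$, an edge of $P(w)$ joins two ballots that differ in at least two inner clusters.

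\begin{example}
If we only limit the number of approvals, then $P(w)$ is a cube and the domain is not entangled. Now allow at most two intervals and at most four approvals, and let $w=0^T1110^T10^T$. The ballots that keep the first and third approvals form a triangular face of $P(w)$. One of its edges deletes the second and fourth approvals together, so this domain is entangled.
\end{example}

\begin{theorem}\label{thm:del}
Let $L$ be a proper domain. Problem $\Del(L)$ is in $\p$ if $L$ is one-sided, or compact, or bounded and not entangled. Otherwise it is $\np$-complete.
\end{theorem}

\begin{proof}[Proof of tractability]
\textbf{One-sided domains.} By symmetry, assume that $0^T1^T\notin L$. Call a candidate \emph{interior} if there are at least $2T$ candidates on each side of him or her. We claim that $w_c\ge w_{c'}$ for every $w\in L$ and all interior $c,c'$ with $c'-c>2T$. Otherwise $w$ has a subsequence $a^T0b^T1e^T$ for some letters $a,b,e$. For $a=1$ this word contains $1^T01^T$ or $0^T10^T$. For $a=0$ it contains $0^T10^T$ or $0^T1^T$. All of these are excluded. The same inequality then holds for the scores after any bribery.

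Guess the last interior candidate $q$ who beats $p$ after the bribery, with $q=2T$ if there is none. We track the scores of $p$, of the non-interior candidates, and of those within distance $2T+1$ of $q$. Dynamic programming over the voters finds a cheapest bribery for each vector of tracked scores.

We keep the vectors in which no tracked interior candidate after $q$ beats $p$. By the claim, no later interior candidate does so either. We count all untracked candidates before $q$ as beating $p$. This never underestimates the number of candidates who beat $p$, and it is exact for the right guess.

\smallskip\noindent\textbf{Compact domains.} Each ballot other than $1^m$ has fewer than $2T$ approvals. If one of them has at least $T$ zeros on each side, then no other approval is separated from it by $T$ zeros, so all are within distance $3T$ of it. Otherwise all approvals are within distance $3T$ of the ends. Hence voters with such ballots are $O(T)$-local.

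Changing a ballot so that it loses its approval for $p$ is never better than leaving it alone. So if we change the ballot $1^m$, then the remaining approvals are all close to $p$ or all close to the ends. These voters are $O(T)$-local too, and Lemma~\ref{lem:sweep} applies.

\smallskip\noindent\textbf{Bounded domains that are not entangled.} For a voter with ballot $w$, write each $x\le w$ from $L$ as $(e,z)$. Here $z=(z_1,\dots,z_r)$ describes the inner clusters and $e$ describes the other ones. We view $e$ as a vector over the first $T^2$ and last $T^2$ candidates, and we let the signature be $(e,-e)$. The alternatives to the ballot $x_v$ from the unique optimum are the other ballots with the same $z$. Switches that do not raise the total signature change no score, so Lemma~\ref{lem:mult} applies.

For a non-exceptional voter we obtain a linear function $\varphi(e)$ that $x_v$ uniquely minimizes among the ballots with its $z$. Perturbing $\varphi$, we may assume that it is injective on binary vectors. For each achievable $z$, let $x(z)$ be the ballot with this $z$ that minimizes $\varphi$. Let $z^0$ be the inner part of $w$, and let $z^0[z_i]$ be $z^0$ with its $i$-th component replaced by $z_i$. We claim that the achievable vectors $z$ form a Cartesian product and that
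\begin{equation}\label{eq:sep}
x(z)-x(z^0)=\sum_{i=1}^r\big(x(z^0[z_i])-x(z^0)\big).
\end{equation}

For weights $y=(y_1,\dots,y_r)$, let $h(y)$ be the minimum of $\varphi(e)+\sum_i y_i\cdot z_i$ over $P(w)$. Call $y_i$ \emph{generic} if $\varphi(e)+y_i\cdot z_i$ is injective on binary vectors $(e,z_i)$. An edge that changes $z_i$ changes no other inner cluster. So for generic $y_i$ no such edge lies in the minimizing face, and all minimizers have the same $z_i$, whatever the other weights are. This $z_i$ is locally constant as the other weights vary, and so it depends on $y_i$ only.

Every achievable $z$ occurs in a minimizer for some large generic weights. Combining the components of such weights shows that the achievable vectors form a product. Moreover, $h$ is continuous and piecewise linear, and its gradient with respect to $y_i$ depends only on $y_i$. Thus $h(y)=\sum_i h_i(y_i)$. It follows that the value of $\varphi$ at $x(z)$, which is $h(y)-\sum_i y_i\cdot z_i$, is a sum of functions of the individual $z_i$.

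So $\varphi$ has the same value on both sides of~\eqref{eq:sep}. The same is true of all linear functions close to $\varphi$, as they define the same ballots $x(z)$. Hence the two sides have the same $e$-part. Their inner parts clearly agree, which proves the claim.

We now start the voter at $x(z^0)$ and replace him or her with $r$ agents. The $i$-th one has the effects $x(z^0[z_i])-x(z^0)$, with the corresponding differences of costs. By~\eqref{eq:sep}, both the effects and the costs add up correctly. These agents are $O(T^2)$-local, so Lemma~\ref{lem:sweep} applies.
\end{proof}

\begin{proof}[Proof of hardness]
Now $L$ is rich and not compact, and it is entangled if it is bounded. The following four cases are exhaustive.

\smallskip\noindent\textbf{Case 1: $1^T01^T\in L$.} Take the largest $r$ with $(1^T0)^r1^T\in L$. All voters disapprove the same $r-1$ candidates and approve everyone else. These candidates and the probes are separated from each other and from the ends by $T$ approved candidates. Voter $(i,j)$ may delete $s_i$ and $t_j$ for free, and everything else is frozen. Either deletion is feasible, but not both. Lemma~\ref{lem:contest} applies with $b=0$ and $\gamma=0$.

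\smallskip\noindent\textbf{Case 2: $L$ has no outliers.} Then $L$ contains all prefixes. We build a selector without guards, with $p=1$. Slots have length $2T+1$ and their first candidates are designated. Let $c$ be the first candidate of slot $i$ of the left row, and let $c'$ be the last candidate of slot $j$ of the right row. The original ballot $x^0$ approves $1,\dots,c'$, and $x^1$ approves $1,\dots,c-1$. The triples in (S1) are $(0,1,1)$ and $(1,1,0)$.

Deleting $c'$ costs $\kappa\ge0$, deleting $c,\dots,c'-1$ is free, and the rest is frozen. Ballots without $c'$ are dominated by $x^1$. A ballot that keeps $c'$ cannot lose a candidate $c''\le c'-2T$. Indeed, there would be $T$ ones or $T$ zeros between $c''$ and $c'$, and either gives an outlier. So such a ballot loses no probe and is dominated by $x^0$.

\smallskip\noindent\textbf{Case 3: $0^T10^T\in L$ and $L$ is not bounded.} By symmetry, $01^T\in L$ or $10^T10^T\in L$. Let $a=0$ in the former case and $a=1$ otherwise. Take the largest $r$ with $a(0^T1)^r0^T\in L$, and note that $r\ge1$. All voters start with the ballot $a1^{m-1}$, and $p=1$. We freeze the entry of $p$ and $r-1$ approvals that lie before the rows, each preceded by a guard. Each slot consists of a guard, the designated candidate, and another guard.

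Let $c$ and $c'$ be the designated candidates of slots $i$ and $j$. Apart from the frozen entries, $x^0$ keeps only $c$ and $x^1$ keeps only $c'$. This gives (S1) and (S2). Deleting $c$ costs $\Omega+|\kappa|+\kappa$, deleting $c'$ costs $\Omega+|\kappa|$, and the other deletions are free. A non-lazy ballot has $T$ zeros in every guard, so by the choice of $r$ it cannot keep both $c$ and $c'$. If it keeps one, it is dominated. If it keeps neither, it costs at least $\Omega$ more than both $x^0$ and $x^1$. This is a selector.

\smallskip\noindent\textbf{Case 4: $L$ is bounded and entangled.} Let $u$ and $u'$ be the ends of the edge of $P(w)$. They differ at positions $s$ and $t$ from two different inner clusters, and we name them so that $u'_t=0$. Let $y$ be an integer vector such that $u$ and $u'$ are the only ballots in $P(w)$ that minimize $y\cdot x$. Take an integer $\mu>\max_c|y_c|$ and charge $\mu-y_c$ for deleting $c$. Put $\theta=y\cdot(u-w)$. A ballot reached by $\ell$ deletions then costs at least $\mu\ell+\theta$, with equality exactly for $u$ and $u'$.

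We reduce from \textsc{RX3C}, with one such voter for each incidence $(i,j)$. By pumping the zeros, we put the cluster of $s$ at the $i$-th of $3n$ disjoint places and the cluster of $t$ at the $j$-th of $3n$ other ones. Positions $s$ and $t$ become candidates $s_i$ and $t_j$. No incidence voter approves $p$. We state the demands as numbers of deleted approvals.
\begin{enumerate}
\item Candidate $s_i$ demands as many deletions as occur when exactly one of the three voters of element $i$ casts $u'$ and the other two cast $u$.
\item For each $t_j$ we add a \emph{private} voter who approves only $t_j$, at deletion price $H$. The demand is $4$.
\item For each other candidate $c$, approved by $n_c$ incidence voters, we add $n_c$ voters who approve only $c$, at deletion price $\mu$. The demand is $n_c$.
\end{enumerate}
Let $\Delta$ be the sum of the demands in items 1 and 3, and let $B_0=9n\theta+\mu(\Delta+3n)$. We set $H=|B_0|+1$, $B=nH+B_0$, and $k=2n+1$.

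Given an exact cover, the voters of its sets cast $u'$ and the others cast $u$. We bribe the private voters of these sets and we complete the demands from item 3 using the added voters. This costs $B$ and leaves $2n$ candidates unsatisfied.

Conversely, a successful bribery satisfies at least $n$ of the $t_j$'s, and it cannot afford more than $n$ private voters. So it satisfies exactly $n$ of them, and all the other candidates. This takes at least $\Delta+3n$ non-private deletions, which cost at least $B_0$. Hence there are no further deletions and every incidence voter casts $u$ or $u'$. Those who cast $u'$ are exactly the voters of the $n$ satisfied sets, and by item 1 each element has exactly one of them. These sets form an exact cover.
\end{proof}

A domain that contains all prefixes and suffixes is rich, not bounded, and not compact. We obtain the following.

\begin{corollary}
If a proper domain $L$ contains all prefixes and suffixes, then $\Del(L)$ is $\np$-complete.
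\end{corollary}

\section{Swapping Approvals}

Both priced swapping problems are $\np$-complete in the unrestricted domain~\cite{FST}. Here we find the domains that make them easier.

\subsection{Approval Swaps to the Preferred Candidate}

Let $w\in L$ and $w_p=0$. An approval $c$ of $w$ is \emph{movable} if $w-\mathbf e_c+\mathbf e_p\in L$.

\begin{theorem}\label{thm:swapp}
Let $L$ be a proper domain. Problem $\SwapP(L)$ is $\np$-complete if, for some $w$ and $p$, there are two movable approvals at distance more than $2Q$ from each other and from $1$, $p$, and $m$. Otherwise it is in $\p$.
\end{theorem}
\begin{proof}
If there is no such pair, then every voter is $(2Q+1)$-local and Lemma~\ref{lem:sweep} applies.

Let $c$ and $c'$ be such a pair. By Lemma~\ref{lem:pump}(b), among the $Q$ candidates on each side of $c$ and of $c'$ there are $T$ consecutive equal letters. If the two intervals around $c$ have the same letter, then $w$ or $w-\mathbf e_c+\mathbf e_p$ shows that $L$ has outliers. The same goes for $c'$. Otherwise $w$ has the subsequence $0^T1^T0^T$ or $1^T0^T1^T$. So $L$ is rich.

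By pumping these four intervals, we move $c$ to any probe $s_i$ and $c'$ to any probe $t_j$, while $p$ stays in place and both approvals stay movable. We make these two swaps free and freeze the others. Lemma~\ref{lem:contest} applies with $\gamma=0$ and with $b$ equal to the original advantage plus one at every probe.
\end{proof}

\subsection{Arbitrary Swaps}

\begin{theorem}\label{thm:swap}
Let $L$ be a proper domain. Problem $\Swap(L)$ is $\np$-complete if $L$ has outliers. Otherwise it is in $\p$.
\end{theorem}
\begin{proof}
If $0^T10^T\in L$, then voter $(i,j)$ approves only $s_i$ and may move this approval to $t_j$ for free. If $1^T01^T\in L$, then the voter approves everyone except $s_i$ and may move the approval of $t_j$ to $s_i$ for free. All other swaps are frozen. Lemma~\ref{lem:contest} applies with $\gamma=0$ and with $b=-\mathbf e_{s_i}-\mathbf e_{t_j}$ or $b=0$, respectively.

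Without outliers, a ballot has at most one run of each letter with length at least $T$. Its other runs have fewer than $Q$ letters in total. So if it has $q$ approvals, then all its nonzero jumps are within distance $Q$ of $\{0,q,m-q,m\}$. Swaps preserve $q$, so each voter is $(Q+1)$-local. We find the cost of reaching each ballot by a minimum-cost flow computation, and we apply Lemma~\ref{lem:sweep}.
\end{proof}

\begin{remark}
Given the forbidden subsequences, all four criteria can be checked on ballots of length bounded in terms of $T$. For entanglement, shorten the long runs of zeros to $T$. For Theorem~\ref{thm:swapp}, shorten the constant intervals that avoid $p$, $c$, and $c'$ to at most $2Q+1$. For (A1), shorten to at most $3R$ each maximal interval that avoids $p$ and on which both $w$ and $u$ are constant. This preserves minimality, because a smaller extension would have $T$ consecutive equal letters in each shortened interval and could be pumped back. If (A1) never holds, then it suffices to test (A2) and (A3) with stretches of length $R$, and (A3) is then a question of linear feasibility.
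\end{remark}

\section{Destructive Bribery and Voter Axes}

In destructive bribery we want a candidate $d$ to belong to no winning committee. Let $\overline L$ be the domain obtained from $L$ by exchanging zeros and ones.

\begin{corollary}
Let $L$ be a proper domain. Destructive priced bribery in $L$ by deleting approvals, adding them, swapping them away from $d$, and swapping them freely is classified by applying to $\overline L$ the criteria of Theorems~\ref{thm:add}, \ref{thm:del}, \ref{thm:swapp}, and~\ref{thm:swap}, respectively. In particular, destructive priced deletion is $\np$-complete for CI.
\end{corollary}
\begin{proof}
Complement all the ballots. This exchanges adding with deleting and reverses each swap. The goal becomes that at most $m-k-1$ other candidates have at least as many approvals as $d$. This is the constructive problem for $p=d$ and committee size $m-k$, except that a candidate tied with $p$ now counts as beating $p$. Our algorithms only need this change in their comparisons of scores, and our reductions only need to shift the frozen scores by one.

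For CI, the complementary domain consists of the words $1^a0^b1^c$. Let all three runs be long and put $p$ in the middle of the zeros. There are exactly two minimal extensions, which fill the zeros to the left and to the right of $p$. With zero prices, this is (A3).
\end{proof}

One can also order the voters and require that each candidate's column of approvals belongs to $L$, as in the voter interval domain. For adding and deleting approvals this never causes a reversal. The argument extends those of~\cite{KBFKK}.

\begin{proposition}
Let $L$ be a proper domain and let the order of the voters be given. If the columns, rather than the ballots, must belong to $L$, then constructive priced bribery by adding or by deleting approvals is in $\p$.
\end{proposition}
\begin{proof}
The columns can be changed independently, and each has polynomially many possible values. Guess the final column of $p$. For each other candidate, find the lowest cost (possibly infinite) of a column that does not beat it. Pay all but the $k-1$ highest of these costs.
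\end{proof}

\section{Summary}

We have classified priced bribery under the multiwinner approval rule for every hereditary domain of ballots over a given axis. The reversal found by Kusek et al.\ for deleting approvals is typical: Among the proper domains, only three narrow families escape it. In contrast, adding approvals is easy for intervals but becomes hard under small relaxations, such as a circular axis or a second interval. Classifications for unit prices, for fixed committee sizes, and for swaps under restrictions on a voter axis are not covered by our results and would be natural next steps.

\end{document}
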